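# OPTIMAL APPROXIMATION OF MONOTONE PREDICTIONS WITH PARTIALLY ORDERED OUTCOMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem, posed by Boros, Hammer, and Hooker, of fitting a monotone prediction of least penalty to observations whose outcomes are partially ordered. Fix any finite outcome order and any penalty that is zero on correct predictions and positive on wrong ones, and let $\rho$ be the integrality gap of an explicit linear program. We show that the ratio $\rho+\varepsilon$ can be attained in polynomial time for every fixed $\varepsilon>0$ and that, assuming the Unique Games Conjecture, every ratio below $\rho$ is NP-hard. Without this assumption, the exact problem is polynomial if $\rho=1$ and NP-hard otherwise. When the penalty counts misclassifications, one minimum cut gives a $3/2$-approximation for all outcome orders. For this penalty, $\rho=1$ for interval orders and $7/6\le\rho\le3/2$ for all other orders, and neither bound can be improved.

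**Key words.** monotone regression, incomplete observations, maximal closure, integrality gap, hardness of approximation

**AMS subject classifications.** 06A07, 68Q17, 68W25, 90C27

## 1. Introduction.

Boros, Hammer, and Hooker [2] asked how to predict an outcome from recorded attributes when other attributes, which also affect it, are hidden. The data may then show several outcomes for the same attribute vector. One looks for the prediction of least total penalty among those that are monotone, meaning that raising the attributes never makes the predicted outcome strictly lower. In this paper we ask how well this can be done in polynomial time for an arbitrary order on the outcomes.

Suppose, for example, that the principal side effect of a drug is to be predicted from laboratory measurements. The possible outcomes are mild or severe liver damage and mild or severe kidney damage. Severe damage to an organ ranks above mild damage to the same organ, but effects on different organs are not compared. This order consists of two unrelated chains of two elements and is denoted by $\mathbf2+\mathbf2$. For another example, suppose that an inspection reports which of $k$ defects a product has. The outcomes are then the vectors of $\{0,1\}^k$, ordered coordinatewise.

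The minimum cut method of [2] was proposed for a restricted class of orders that includes the interval orders. Neither example above is an interval order (for $k\ge2$). Moreover, the difficulty of the problem does not depend on the order alone. We shall see that for $\mathbf2+\mathbf2$ it is NP-hard to minimize the number of errors, while an absolute deviation penalty can be minimized in polynomial time.

We treat all finite orders, and all penalties that charge for wrong predictions and only for them. A single linear program is the best possible relaxation in every case. Its solutions can be rounded with a loss arbitrarily close to its integrality gap, and under the Unique Games Conjecture it is NP-hard to do better than that gap. For the number of errors there is also a simple combinatorial algorithm. It exceeds the optimum by at most half the number of errors that the hidden attributes force on every prediction, monotone or not.

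The results are stated in §2, together with earlier work and a running example. In §3 we replace outcomes by down-sets of outcomes. The combinatorial algorithm is given in §4, the general rounding algorithm in §5, and the matching hardness in §6. In §7 we determine the extreme values of the gap for the number of errors.

## 2. Problem statement and main results.

Let $(V,\prec)$ be a partially ordered set of $m\ge2$ outcomes. A *penalty* is an integer matrix $c$, where $c_{\beta,\alpha}$ is charged for predicting $\beta$ when $\alpha$ is observed. We assume throughout that
$$c_{\alpha,\alpha}=0,\qquad 1\le c_{\beta,\alpha}\le C\quad(\beta\ne\alpha), \tag{2.1}$$
where $C$ is the largest entry. The case $C=1$ is the *misclassification penalty*.

An *instance* consists of a finite partially ordered set $X$ and nonnegative vectors $\mu_x$, $x\in X$, where $\mu_x(\alpha)$ is the number of observations of outcome $\alpha$ at $x$. We allow rational entries, since denominators can be cleared. For a nonnegative vector $\mu$, put $|\mu|=\sum_\alpha\mu(\alpha)$ and $h_\mu(\beta)=\sum_\alpha c_{\beta,\alpha}\mu(\alpha)$. A function $f:X\to V$ is *$V$-monotone* if $x\preceq y$ implies $f(x)\not\succ f(y)$. The *monotone approximation problem* is to minimize
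$$\operatorname{err}(f)=\sum_{x\in X}h_{\mu_x}(f(x))$$
over these functions. We denote the minimum by OPT.

A *state* is a down-set of $V$ that contains all minimal elements of $V$. The family $\mathcal L$ of states is closed under union and intersection. We write $\bot$ for the least state, $\top=V$ for the greatest, and $\ell=|\mathcal L|$. Let $\max D$ be the set of maximal elements of a state $D$, and put
$$g_\mu(D)=\min_{\beta\in\max D}h_\mu(\beta).$$

Let $\Delta$ be the set of probability distributions on $\mathcal L$, and let $g_\mu(p)=\sum_Dp(D)g_\mu(D)$ for $p\in\Delta$. We write $p\le q$ if there are random states $D\subseteq D'$ with distributions $p$ and $q$. By Strassen's theorem [24], this holds if and only if $p(\mathcal U)\le q(\mathcal U)$ for every upward closed family $\mathcal U\subseteq\mathcal L$. Our relaxation is
$$\mathrm{LP}=\min\Big\{\sum_{x\in X}g_{\mu_x}(p_x)\ \Big|\ p_x\in\Delta,\ \ p_x\le p_y\text{ whenever }x\prec y\Big\}. \tag{2.2}$$
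For fixed $V$ this is a linear program of polynomial size, and $\mathrm{LP}\le\mathrm{OPT}$ by Lemma 1 below. Its *integrality gap* $\rho(V,c)$ is the least $r\ge1$ such that $\mathrm{OPT}\le r\cdot\mathrm{LP}$ for all instances. For the misclassification penalty we write $\rho_0(V)$.

THEOREM 1. *Fix a finite order $V$ and a penalty $c$ satisfying* (2.1)*, and let $\rho=\rho(V,c)$. Then $\rho\le3C/2$, and the following hold.*

(a) *For every fixed $\varepsilon>0$, a $V$-monotone $f$ with $\operatorname{err}(f)\le(\rho+\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time. The number $\rho$ can be computed from $V$ and $c$ to any prescribed accuracy.*

(b) *Assuming the Unique Games Conjecture, it is NP-hard to approximate* OPT *within any factor $r$ with $1\le r<\rho$.*

(c) *Without this assumption, an optimal $f$ can be found in polynomial time if $\rho=1$, and computing* OPT *is NP-hard if $\rho>1$.*

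The conjecture, due to Khot [9], is stated in §6. A proof has been announced in the preprint [18]. We keep it as a hypothesis to show where it is used. The constant in the running time in (a) grows very rapidly with $m$, $C$, and $1/\varepsilon$. The next algorithm has no such constant. Let
$$B=\sum_{x\in X}B_x,\qquad B_x=|\mu_x|-\max_\alpha\mu_x(\alpha),$$
so that $B$ is the number of errors of the best unrestricted prediction.

THEOREM 2. *For the misclassification penalty, with $V$ part of the input, one can find in polynomial time a $V$-monotone $f$ with*
$$\operatorname{err}(f)\le\mathrm{LP}+\tfrac12B\le\tfrac32\,\mathrm{LP}\le\tfrac32\,\mathrm{OPT}.$$
*The algorithm solves one maximal closure problem on at most $4|X|$ nodes and no linear program.*

THEOREM 3. *If $V$ is an interval order, then $\rho(V,c)=1$ for every penalty $c$. For every other finite order,*
$$7/6\le\rho_0(V)\le3/2.$$
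*Furthermore, $\rho_0(\mathbf2+\mathbf2)=7/6$ and $\rho_0(\{0,1\}^k)\ge3/2-4/k$.*

Thus, under the conjecture, it is NP-hard to attain any ratio below $3/2$ for all outcome orders.

The main theorem of [2] asserts polynomial solvability for a class of *aligned* orders, which properly contains the interval orders. This assertion needs a correction. The aligned order given in [2, §4], with relations $\nu_0\prec\nu_2,\nu_4$ and $\nu_1\prec\nu_2,\nu_3$, is not an interval order, so its problem is NP-hard by Theorems 1(c) and 3. The network of [2, Theorem 3] excludes some monotone functions, such as $f(x)=\nu_3$, $f(y)=\nu_0$ for $x\prec y$. The network is correct for layered orders, and our results confirm the conclusion of [2] for all interval orders.

For linearly ordered outcomes, the number of errors can also be minimized by finding a maximum antichain in an order of conflicting observations; see [4], [23]. This fails when incomparable outcomes are observed at the same point, because they do not conflict and yet cannot both be predicted. Theorem 2 applies the antichain method to modified weights. Our problem is also a minimum cost homomorphism problem with transitive, acyclic input. With unrestricted input and costs, the exact complexity for reflexive targets is classified in [7], and constant-factor approximability is studied in [3], [13]. The question of when stochastically ordered distributions admit a simultaneous monotone coupling, which would round (2.2) without loss, is studied in [5].

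Theorem 1 follows a line of results that identify approximation thresholds with integrality gaps [15], [20], [21]. The closest is that of Kumar, Manokaran, Tulsiani, and Vishnoi [14], which extends [10] to covering and packing problems with hard constraints. From it we take the conversion of a gap instance into a reduction and the idea of trying all roundings of a finite grid. Two features of covering problems are missing here. First, a fractional solution need not stay feasible when it is rounded to a grid. In §5 we discretize the rounding map instead, and we also remove the additive error that such a discretization causes. Second, no value satisfies all the constraints at a point, so faulty parts of a reduction cannot be switched off. In §6 we confine their effect by bounding degrees.

Our running example uses the misclassification penalty and $V=\mathbf2+\mathbf2$, with $a_0\prec a_1$ and $b_0\prec b_1$. There are four states, and we write $ij$ for the state with maximal elements $a_i,b_j$. The eight points of $X$ appear in Table 1. Every $x_i$ lies below every $z_{jk}$, and every $z_{jk}$ lies below every $y_i$. The table shows a feasible solution $p$ of (2.2) of value 6 and a $V$-monotone $f$ with 7 errors. We show in §7 that $f$ is optimal and that no instance over this order has a larger gap.

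TABLE 1. *An instance with gap $7/6$.*

| point | observations | $p$ is uniform on | cost of $p$ | $f$ | errors of $f$ |
|---|---|---|---|---|---|
| $x_1$ | $a_1$ | 00, 10 | 1/2 | $a_1$ | 0 |
| $x_2$ | $b_1$ | 00, 01 | 1/2 | $b_1$ | 0 |
| $z_{00}$ | $a_0,b_0$ | 01, 10 | 1 | $a_1$ | 2 |
| $z_{01}$ | $a_0,b_1$ | 00, 11 | 1 | $b_1$ | 1 |
| $z_{10}$ | $a_1,b_0$ | 00, 11 | 1 | $a_1$ | 1 |
| $z_{11}$ | $a_1,b_1$ | 01, 10 | 1 | $a_1$ | 1 |
| $y_1$ | $a_0$ | 01, 11 | 1/2 | $a_1$ | 1 |
| $y_2$ | $b_0$ | 10, 11 | 1/2 | $b_1$ | 1 |

## 3. States and layered instances.

In this section we restate the problem in terms of *isotone* (order-preserving) maps into $\mathcal L$. On $X\times V$, define
$$(x,\alpha)\lhd(y,\beta)\quad\text{if}\quad x\preceq y\text{ and }\alpha\succ\beta.$$
This *conflict order* is irreflexive and transitive. A function is $V$-monotone exactly when its graph is an antichain in it.

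LEMMA 1. *If $Z$ is an antichain of the conflict order, then there is an isotone $F:X\to\mathcal L$ with $\beta\in\max F(y)$ for all $(y,\beta)\in Z$. If $F$ is isotone, then every $f$ with $f(x)\in\max F(x)$ for all $x$ is $V$-monotone. Consequently,*
$$\mathrm{OPT}=\min\Big\{\sum_xg_{\mu_x}(F(x))\ \Big|\ F:X\to\mathcal L\text{ isotone}\Big\}. \tag{3.1}$$

*Proof.* Let $F(y)$ be the least state containing every $\alpha$ such that $(x,\alpha)\in Z$ for some $x\preceq y$. This map is isotone. Suppose that $(y,\beta)\in Z$ and that $F(y)$ contains some $\gamma\succ\beta$. Since $\gamma$ is not minimal in $V$, we have $\gamma\preceq\alpha$ for some $(x,\alpha)\in Z$ with $x\preceq y$. Then $(x,\alpha)\lhd(y,\beta)$, a contradiction.

For the second statement, $x\preceq y$ gives $f(x)\in F(y)$, and $f(y)$ is maximal in $F(y)$. Hence $f(x)\not\succ f(y)$. □

Let $U_\alpha=\{\beta\mid\beta\succ\alpha\}$. For a random state $D$ with distribution $p$, put
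$$P_\alpha(p)=\Pr[\alpha\in D],\qquad Q_\alpha(p)=\Pr[D\cap U_\alpha\ne\emptyset].$$
Both functions are nondecreasing in $p$, and
$$\Pr[\alpha\in\max D]=P_\alpha(p)-Q_\alpha(p),\qquad P_\alpha(p)\le Q_\beta(p)\ \text{ for }\alpha\succ\beta. \tag{3.2}$$

Formulas (2.2) and (3.1) still make sense if $X$ is the node set of an arbitrary directed graph, with one constraint for each arc. We call this a *graph instance*. Directed cycles can be removed at a negligible price.

LEMMA 2. *Given a graph instance $G$ with $n$ nodes and an integer $T\ge1$, one can construct an instance $G_T$ with $nT$ points such that*
$$(T-nm)\,\mathrm{OPT}(G)\le\mathrm{OPT}(G_T)\le T\,\mathrm{OPT}(G),\qquad\mathrm{LP}(G_T)\le T\,\mathrm{LP}(G).$$
*In particular, a bound $\mathrm{OPT}\le r\cdot\mathrm{LP}$ that holds for all instances holds for all graph instances.*

*Proof.* Take points $(x,i)$, $1\le i\le T$, with observations $\mu_x$. Let $(x,i)\prec(y,j)$ if $i<j$ and $y$ is reachable from $x$, possibly with $y=x$. Repeating a solution of $G$ in every layer proves the two upper bounds.

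Now let $F$ be isotone on $G_T$. For each $x$, the sequence $F(x,1)\subseteq\dots\subseteq F(x,T)$ changes at most $m-1$ times. Thus at least $T-nm$ indices $i<T$ satisfy $F(\cdot,i)=F(\cdot,i+1)$. For such an $i$ and any arc $(x,y)$, we have $F(x,i)\subseteq F(y,i+1)=F(y,i)$. Layer $i$ is therefore feasible for $G$ and costs at least $\mathrm{OPT}(G)$. The last statement follows by letting $T\to\infty$. □

LEMMA 3. *From $V$ and $c$ one can compute a finite set $M$ of nonnegative integer vectors such that every $g_\mu$ is a nonnegative rational combination of the functions $g_\nu$, $\nu\in M$.*

*Proof.* The equations $h_\mu(\beta)=h_\mu(\beta')$ divide the orthant $\mu\ge0$ into finitely many rational polyhedral cones. On each cone, the map $\mu\mapsto g_\mu$ is linear. Let $M$ consist of integer generators of these cones. □

## 4. Misclassification via one maximal closure.

The algorithm keeps the two most frequent outcomes at each point and subtracts from both counts half of the smaller one.

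*Proof of Theorem* 2. Let $\alpha_x$ and $\alpha'_x$ be the most frequent and second most frequent outcomes at $x$, with ties broken arbitrarily. Put
$$w_x(\beta)=\begin{cases}\mu_x(\beta)-\frac12\mu_x(\alpha_x')&\text{if }\beta\in\{\alpha_x,\alpha_x'\},\\0&\text{otherwise.}\end{cases}$$
These weights are nonnegative, and
$$w_x(\beta)\ge\mu_x(\beta)-\tfrac12B_x\quad\text{for all }\beta\in V. \tag{4.1}$$
For the two leading outcomes, (4.1) follows from $\mu_x(\alpha'_x)\le B_x$. For any other $\beta$, it follows from $2\mu_x(\beta)\le\mu_x(\beta)+\mu_x(\alpha'_x)\le B_x$.

Among the pairs $(x,\alpha_x)$ and $(x,\alpha'_x)$, find an antichain $Z$ of the conflict order with maximum weight $w(Z)$. This is a maximal closure problem, and hence a minimum cut problem [19], by the following standard construction. For each pair $e$, take nodes $e^+$ and $e^-$ with weights $w(e)$ and $-w(e)$. Take arcs $e^-\to e^+$, and $e^+\to e'^-$ whenever $e\lhd e'$. A closed set gives an antichain of equal weight, consisting of the $e$ for which it contains $e^+$ but not $e^-$. Conversely, the closure of $\{e^+\mid e\in Z\}$ has weight $w(Z)$ for any antichain $Z$.

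Construct $F$ from $Z$ as in Lemma 1. If $Z$ contains a pair at $x$, let $f(x)$ be a most frequent outcome among these pairs. Otherwise let $f(x)$ be any element of $\max F(x)$. Then $f$ is $V$-monotone. Since $w_x\le\mu_x$ and $w_x(\alpha_x)+w_x(\alpha'_x)=\mu_x(\alpha_x)$, the weight of $Z$ at $x$ is at most $\mu_x(f(x))$. Hence
$$\operatorname{err}(f)\le\sum_x|\mu_x|-w(Z). \tag{4.2}$$

For the analysis, let $p$ be optimal in (2.2), let $\theta$ be uniform in $(0,1)$, and put
$$Z_\theta=\{(x,\alpha)\mid Q_\alpha(p_x)<\theta\le P_\alpha(p_x)\}.$$
If $(x,\alpha)\lhd(y,\beta)$, then $P_\alpha(p_x)\le Q_\beta(p_x)\le Q_\beta(p_y)$. Thus $Z_\theta$ is an antichain, and its weight is at most $w(Z)$, because the pairs that we omitted have weight zero. Taking expectations and using (3.2) and (4.1), we obtain
$$w(Z)\ge\sum_x\sum_Dp_x(D)\sum_{\beta\in\max D}w_x(\beta)\ge\sum_x\sum_Dp_x(D)\max_{\beta\in\max D}\mu_x(\beta)-\tfrac12B.$$
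The right-hand side equals $\sum_x|\mu_x|-\mathrm{LP}-B/2$, so (4.2) gives $\operatorname{err}(f)\le\mathrm{LP}+B/2$. Finally, $B\le\mathrm{LP}$, since $g_{\mu_x}(D)\ge B_x$ for every state $D$. □

COROLLARY 1. *For every penalty, $\rho(V,c)\le3C/2$.*

*Proof.* By (2.1), the penalty $c$ lies between the misclassification penalty and $C$ times that penalty. □

## 5. Rounding within the integrality gap.

We now fix an arbitrary penalty and prove Theorem 1(a). An isotone map $\Psi:\Delta\to\mathcal L$ turns any solution of (2.2) into a solution $F(x)=\Psi(p_x)$ of (3.1). We construct a finite family of such maps, independent of the instance, that always contains a good one.

Let $\Delta_N$ consist of the distributions whose entries are multiples of $1/N$. Let $\rho_N$ be the least $r\ge1$ for which there is a random isotone map $\Phi:\Delta_N\to\mathcal L$ with
$$\mathbf E\,g_\mu(\Phi(q))\le r\,g_\mu(q)\quad\text{for all }q\in\Delta_N\text{ and all }\mu. \tag{5.1}$$
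By Lemma 3, it suffices to impose (5.1) for $\mu\in M$. Thus $\rho_N$ is the value of a finite linear program.

LEMMA 4. *For every $N$, we have $\rho_N\le\rho$.*

*Proof.* Suppose that (5.1) cannot be satisfied with $r=\rho$. By the minimax theorem, there are weights $\lambda_{q,\nu}\ge0$, $(q,\nu)\in\Delta_N\times M$, such that
$$\sum\lambda_{q,\nu}\,g_\nu(\Phi(q))>\rho\sum\lambda_{q,\nu}\,g_\nu(q)$$
for each of the finitely many isotone maps $\Phi$. We may take the weights to be rational. Form a graph instance with nodes $(q,\nu)$, observations $\lambda_{q,\nu}\nu$, and an arc from $(q,\nu)$ to $(q',\nu')$ whenever $q\le q'$. A feasible assignment of states does not depend on $\nu$ and is isotone in $q$. The assignment $p_{(q,\nu)}=q$ is feasible in (2.2). Hence $\mathrm{OPT}>\rho\cdot\mathrm{LP}$, contrary to Lemma 2. □

In particular, $\rho_N\le2C$. We next pass from the grid to all of $\Delta$, at the price of an additive error.

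LEMMA 5. *Let $S\ge1$ be an integer, $N=\ell S^2$, and $\eta=(4C+m)C/S$. There is a random isotone map $\Psi:\Delta\to\mathcal L$, drawn from an explicit finite family, such that*
$$\mathbf E\,g_\mu(\Psi(p))\le\rho_N\,g_\mu(p)+\eta|\mu|\quad\text{for all }p\in\Delta\text{ and all }\mu.$$

*Proof.* Let $\Phi$ satisfy (5.1) with $r=\rho_N$. Extend it to an isotone map on $\Delta$ by
$$\Phi(p)=\bigcup\{\Phi(q)\mid q\in\Delta_N,\ q\le p\}.$$
Writing $\delta_D$ for the point mass at $D$, put
$$p^{(s)}=\Big(1-\frac1S\Big)p+\frac{s}{S^2}\,\delta_\top+\frac{S-s}{S^2}\,\delta_\bot\qquad(0\le s\le S).$$
Choose $s$ uniformly from $\{1,\dots,S\}$, independently of $\Phi$, and let $\Psi(p)=\Phi(p^{(s)})$. This map is isotone.

Fix $p$, and assume $|\mu|=1$, so that $0\le g_\mu\le C$. Obtain $q_s\in\Delta_N$ from $p^{(s-1)}$ by rounding down the entries other than $\top$ and moving the surplus to $\top$. The mass moved is at most $\ell/N=1/S^2$. A nonempty proper upward closed family $\mathcal U$ contains $\top$ and not $\bot$, so $p^{(s)}(\mathcal U)=p^{(s-1)}(\mathcal U)+1/S^2$. It follows that
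$$p^{(s-1)}\le q_s\le p^{(s)}.$$
For each $\Phi$, the increasing sequence $\Phi(p^{(0)}),\dots,\Phi(p^{(S)})$ changes at most $m$ times. Therefore $\Psi(p)=\Phi(q_s)$ with probability at least $1-m/S$. The total variation distance between $q_s$ and $p$ is at most $2/S$, so (5.1) gives
$$\mathbf E\,g_\mu(\Psi(p))\le\rho_N\big(g_\mu(p)+2C/S\big)+mC/S\le\rho_N\,g_\mu(p)+\eta.\qquad\square$$

The additive error matters at points whose fractional cost is very small. At such a point, however, one outcome is almost certain, and we can force it without losing isotonicity.

LEMMA 6. *Let $J\ge28mC^3/\varepsilon$ be an integer, $S=(4C+m)C^22^J$, and $N=\ell S^2$. There is a random isotone map $\Psi^*:\Delta\to\mathcal L$, drawn from an explicit finite family, such that*
$$\mathbf E\,g_\mu(\Psi^*(p))\le(\rho_N+\varepsilon)\,g_\mu(p)\quad\text{for all }p\in\Delta\text{ and all }\mu.$$

*Proof.* Take $\Psi$ from Lemma 5, so that $\eta=2^{-J}/C$. Let $\Theta=\{2^{-j}/C\mid1\le j\le J\}$. For $\theta\in\Theta$, define
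$$\mathrm{In}(p)=\{\alpha\mid P_\alpha(p)>1-\theta\},\qquad\mathrm{Out}(p)=\bigcup\{U_\alpha\mid Q_\alpha(p)<\theta\},$$
$$\Psi_\theta(p)=\big(\Psi(p)\cup\mathrm{In}(p)\big)\setminus\mathrm{Out}(p).$$
The set $\mathrm{In}(p)$ is a down-set that grows with $p$. The set $\mathrm{Out}(p)$ is an up-set, disjoint from $\bot$, that shrinks as $p$ grows. Hence $\Psi_\theta$ is an isotone map into $\mathcal L$. The two sets are disjoint by (3.2), since $\theta\le1/2$.

Fix $p$ and $\mu$ with $|\mu|=1$, and write $\lambda=g_\mu(p)$. We prove two estimates.

First, the correction rarely changes anything. Apply Lemma 5 to a single observation of $\alpha$. By (2.1), for every $q\in\Delta$,
$$\Pr[\alpha\notin\max\Psi(q)]\le2C^2\Pr_{D\sim q}[\alpha\notin\max D]+\eta. \tag{5.2}$$
For $D$ distributed according to $p$, let $p^-$ be the distribution of $D\setminus U_\alpha$, and let $p^+$ be that of $D\cup\{\beta\mid\beta\preceq\alpha\}$. The outcome $\alpha$ fails to be maximal in these two states with probabilities $1-P_\alpha(p)$ and $Q_\alpha(p)$, respectively. Since $\Psi(p^-)\subseteq\Psi(p)\subseteq\Psi(p^+)$, inequality (5.2) yields
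$$\Pr[\alpha\notin\Psi(p)]\le2C^2(1-P_\alpha(p))+\eta,\qquad\Pr[\Psi(p)\cap U_\alpha\ne\emptyset]\le2C^2Q_\alpha(p)+\eta.$$
As $\eta\le\theta$, we have $\Psi_\theta(p)\ne\Psi(p)$ with probability at most $2m(2C^2\theta+\eta)\le6mC^2\theta$. Thus
$$\mathbf E\,g_\mu(\Psi_\theta(p))\le\rho_N\lambda+7mC^3\theta. \tag{5.3}$$

Second, we claim that
$$g_\mu(\Psi_\theta(p))\le\lambda\quad\text{whenever }\theta>2\lambda. \tag{5.4}$$
Let $\alpha$ maximize $\mu$. By (2.1), $h_\mu(\beta)\ge1-\mu(\beta)$. This is at least $1-\mu(\alpha)$ for all $\beta$ and at least $1/2$ for $\beta\ne\alpha$. Hence
$$1-\mu(\alpha)\le\lambda,\qquad1-P_\alpha(p)+Q_\alpha(p)\le2\lambda<\theta.$$
The first inequality gives $h_\mu(\alpha)\le C\lambda<1/2$. So $\alpha$ minimizes $h_\mu$, and therefore $h_\mu(\alpha)\le\lambda$. The second gives $\alpha\in\mathrm{In}(p)$ and $U_\alpha\subseteq\mathrm{Out}(p)$, so $\alpha\in\max\Psi_\theta(p)$. This proves (5.4).

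Let $\Psi^*=\Psi_\theta$, with $\theta$ uniform in $\Theta$ and independent of $\Psi$. The members of $\Theta$ that are at most $2\lambda$ sum to at most $4\lambda$. By (5.3) and (5.4),
$$\mathbf E\,g_\mu(\Psi^*(p))\le\rho_N\lambda+28mC^3\lambda/J\le(\rho_N+\varepsilon)\lambda.\qquad\square$$

*Proof of Theorem* 1(a). Solve (2.2). Apply to the solution every map in the family of Lemma 6, that is, every choice of $\Phi$, $s$, and $\theta$. Keep the cheapest result and convert it into a $V$-monotone function by Lemma 1. The number of maps depends only on $V$, $c$, and $\varepsilon$, and each is evaluated by testing a bounded number of linear inequalities. The cheapest result costs at most the expectation, which is at most $(\rho_N+\varepsilon)\mathrm{LP}\le(\rho+\varepsilon)\mathrm{OPT}$. The same bound shows that $\rho_N\le\rho\le\rho_N+\varepsilon$, and $\rho_N$ is computable. □

## 6. Hardness below the integrality gap.

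A *unique game* consists of a bipartite multigraph, a label set $[R]=\{1,\dots,R\}$, and a permutation $\pi_{uv}$ of $[R]$ for each edge $uv$, with $\pi_{vu}=\pi_{uv}^{-1}$. Parallel edges may carry different permutations. A labeling satisfies the edge if $\operatorname{lab}(v)=\pi_{uv}(\operatorname{lab}(u))$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture asserts that for all $\gamma,s\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $s$.

In our reduction, a violated edge affects all vertices within a fixed distance of it. We therefore need a degree bound that does not depend on $\gamma$. It is supplied by the familiar expander method of degree reduction [1], [16], here in the form of the zig-zag product [22].

LEMMA 7. *Assume the Unique Games Conjecture. For every $s\in(0,1/2)$ there is a $d\ge2$ such that, for every $\gamma\in(0,1/2)$ and a suitable $R$, it is NP-hard to distinguish $d$-regular games of value at least $1-\gamma$ from those of value at most $s$.*

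*Proof.* Start with a game whose value is at least $1-\gamma$ or at most $s/2$. Replace each vertex $v$ by a cloud of vertices $(v,e)$, one for each incident edge $e$. On each cloud, take a $k$-regular multigraph whose averaging operator $A_v$ has norm at most $s/4$ on functions of mean zero. Such expanders, with $k\ge2$ depending only on $s$, can be constructed in polynomial time [8]. For each old edge $e=uv$, join each of the $k$ neighbors of $(u,e)$ to each of the $k$ neighbors of $(v,e)$, counted with multiplicity, by an edge carrying $\pi_{uv}$. These edges form the new game, which is $k^2$-regular. Labelings that are constant on clouds show that the value has not decreased.

Given any new labeling, let $\chi_{v,i}$ be the indicator of label $i$ on the cloud of $v$. For $e=uv$, with $u$ on the left side, put
$$a(e,i)=(A_u\chi_{u,i})(u,e),\qquad b(e,i)=(A_v\chi_{v,\pi_{uv}(i)})(v,e).$$
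The fraction of satisfied edges is $\langle a,b\rangle=\mathbf E_e\sum_ia(e,i)b(e,i)$. Define $\bar a,\bar b$ by replacing each $\chi_{v,i}$ by its mean. All four functions have norm at most 1, and $\|a-\bar a\|,\|b-\bar b\|\le s/4$. Hence $\langle a,b\rangle\le\langle\bar a,\bar b\rangle+s/2$. Now $\langle\bar a,\bar b\rangle$ is the expected fraction of old edges satisfied when each vertex independently copies a random member of its cloud. So the value has increased by at most $s/2$. □

We also need a theorem of Mossel. For a function $\phi:\mathcal L^R\to[0,1]$ on a product probability space, let $T\phi$ be its expectation after each coordinate is resampled independently with probability $\xi$. Let $I_i(\phi)$ be the influence of coordinate $i$ on $T\phi$, that is, the expected variance of $T\phi$ in that coordinate. It is standard that $I_i$ is convex in $\phi$, that it does not decrease when $\xi$ decreases, and that
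$$I_i(\phi)\le1,\qquad\sum_iI_i(\phi)\le1/\xi.$$

LEMMA 8 (Mossel [17]). *Let $\delta>0$, and let $\sigma$ be a distribution on $\mathcal L\times\mathcal L$ whose support is a connected bipartite graph on two copies of $\mathcal L$. There are $\xi,\tau>0$ such that the following holds for all $R$, with $(\omega,\omega')$ distributed as $\sigma^R$. If $\phi,\psi:\mathcal L^R\to[0,1]$ satisfy $\mathbf E\phi(\omega)\ge\delta$, $\mathbf E\psi(\omega')\ge\delta$, and $I_i(\phi),I_i(\psi)<\tau$ for all $i$, then $\mathbf E\,\phi(\omega)\psi(\omega')>0$.*

To obtain this form, note that connectivity makes the maximal correlation $\kappa$ of $\sigma$ less than 1. Theorem 1.14 of [17] then gives $\tau,\zeta>0$, depending only on $\sigma$ and $\delta$, for which the hypotheses imply $\mathbf E[T\phi\cdot T\psi]\ge\zeta$. By the Efron–Stein decomposition, this expectation differs from $\mathbf E[\phi\psi]$ by at most $\max_k\kappa^k(1-(1-\xi)^{2k})$, which is less than $\zeta$ for small $\xi$.

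*Proof of Theorem* 1(b). Fix an instance $(X,\mu)$ with $n$ points whose values satisfy $\mathrm{OPT}_0>r\cdot\mathrm{LP}_0$. Write $g_x=g_{\mu_x}$ and $K=\sum_x\max_Dg_x(D)$. Choose a rational $\delta\in(0,1/\ell)$ with
$$(1-\delta)(1-\ell\delta)\,\mathrm{OPT}_0>r\,(\mathrm{LP}_0+2\delta K). \tag{6.1}$$

We first perturb a rational optimal solution $p^0$ of (2.2). Choose rationals $t_x\in(0,1)$ with $t_x<t_y$ for $x\prec y$, let $\upsilon$ be the uniform distribution on $\mathcal L$, and put
$$p_x=(1-\delta)p_x^0+\delta\big((1-t_x)\upsilon+t_x\delta_\top\big).$$
Its cost is at most $\mathrm{LP}_0+\delta K$. For $x\prec y$, the two added distributions can be coupled as follows. Take a uniform $D$, and output $(D,D)$, $(D,\top)$, or $(\top,\top)$ with probabilities $1-t_y$, $t_y-t_x$, and $t_x$. Hence $p_x$ and $p_y$ have a coupling $\sigma_{xy}$ whose support is connected and consists of pairs $D\subseteq D'$.

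Take $\xi,\tau\in(0,1)$ for which Lemma 8 holds for every $\sigma_{xy}$. Then choose $s<\delta\xi\tau^2/(4n\ell)$, take $d$ from Lemma 7, put $\gamma=\delta/d^{2n+2}$, and take the corresponding $R$. All these numbers are constants.

Given a $d$-regular game with vertex set $Y$, we construct an instance with points $(v,x,\omega)\in Y\times X\times\mathcal L^R$. The observation vector at this point is $|Y|^{-1}\prod_ip_x(\omega_i)\cdot\mu_x$. Draw an arc from $(v,x,\omega)$ to $(v',y,\omega')$ if $x\prec y$ and there are edges $uv$ and $uv'$, possibly equal, with
$$\omega_{\pi_{uv}(i)}\subseteq\omega'_{\pi_{uv'}(i)}\quad\text{for all }i\in[R].$$
This graph is acyclic, and its paths have fewer than $n$ arcs. Its transitive closure is the order of the new instance. The construction takes polynomial time.

Suppose first that a labeling satisfies a fraction at least $1-\gamma$ of the edges. Call $v$ *good* if no violated edge has an endpoint within distance $2n$ of $v$. The violated edges have at most $\gamma d|Y|$ endpoints, and a ball of radius $2n$ has at most $d^{2n+1}$ vertices. So all but a fraction $\delta$ of the vertices are good. Associate with each point $(v,x,\omega)$ the state $\omega_{\operatorname{lab}(v)}$. These states increase along any path that starts at a point with good $v$, because every edge used by that path is satisfied. At any point, let $F$ be the union of $\bot$ and the states associated with the points at or below it that have good $v$. Then $F$ is isotone, and $F(v,x,\omega)=\omega_{\operatorname{lab}(v)}$ for good $v$. Therefore
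$$\mathrm{OPT}\le\mathrm{LP}_0+2\delta K. \tag{6.2}$$

Suppose next that the game has value at most $s$, and let $F$ be any isotone map. On $\mathcal L^R$ with the measure $p_x^R$, let $\phi_{v,x,D}$ be the indicator of $F(v,x,\omega)=D$. Averaging over the edges at $u$, define
$$\psi_{u,x,D}(\omega)=\mathbf E_{uv}\,\phi_{v,x,D}(\omega\circ\pi_{uv}^{-1}).$$
By regularity, the cost of $F$ is the average over $u\in Y$ of
$$\sum_x\sum_Dg_x(D)\,\mathbf E\psi_{u,x,D}. \tag{6.3}$$
If $x\prec y$ and $D\not\subseteq D'$, the arcs ensure that $\psi_{u,x,D}(\omega)\psi_{u,y,D'}(\omega')=0$ on the support of $\sigma_{xy}^R$.

Call $u$ *marked* if $I_i(\psi_{u,x,D})\ge\tau$ for some $i$, $x$, and $D$. For an unmarked $u$ and each $x$, let $D_x$ minimize $g_x$ among the states with $\mathbf E\psi_{u,x,D}\ge\delta$. These states have total mass at least $1-\ell\delta>0$. By Lemma 8, the map $x\mapsto D_x$ is isotone. Hence (6.3) is at least $(1-\ell\delta)\mathrm{OPT}_0$ for every unmarked $u$.

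We claim that less than a fraction $\delta$ of the vertices are marked. Otherwise, at least this fraction is marked on one side of the game. Label each marked $u$ on that side by a coordinate $i$ that marks it. Label each $v$ on the other side by a random member of
$$\Lambda(v)=\{j\mid I_j(\phi_{v,x,D})\ge\tau/2\text{ for some }x,D\},$$
if this set is nonempty, and label the remaining vertices arbitrarily. We have $|\Lambda(v)|\le2n\ell/(\xi\tau)$. By convexity, at least a fraction $\tau/2$ of the edges at a marked $u$ satisfy $\pi_{uv}(i)\in\Lambda(v)$. The expected fraction of satisfied edges is thus at least $\delta\xi\tau^2/(4n\ell)>s$, a contradiction.

It follows that $\mathrm{OPT}\ge(1-\delta)(1-\ell\delta)\mathrm{OPT}_0$. By (6.1) and (6.2), an $r$-approximation distinguishes the two cases. □

For part (c), we use two published results on a finite language $\Gamma$ of valued constraints over a finite domain.

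1. If $\Gamma$ has no cyclic fractional polymorphism of arity at least 2, then its minimization problem is NP-hard (Kozik and Ochremiak [12]; see also [11]). The statement passes from cores to all languages by composing with a unary fractional polymorphism.
2. If $\Gamma$ has one, then the basic linear relaxation gives the optimum of every instance, once the values that a variable takes in no feasible solution have been removed (Kolmogorov, Krokhin, and Rolínek [11]).

The basic relaxation has a distribution for each variable and for each constraint, with consistent marginals.

*Proof of Theorem* 1(c). If $\rho=1$, then (2.2) computes OPT. By (2.1), adding one observation of $\beta$ at $x$ leaves OPT unchanged exactly when some optimal $f$ has $f(x)=\beta$. In that case, these $f$ are the only optimal solutions of the new instance. Making such an addition at each point in turn determines an optimal function.

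Now let $\rho>1$. Let $\Gamma$ have domain $\mathcal L$ and consist of the hard constraint $\subseteq$ and the unary costs $g_\nu$, $\nu\in M$. By Lemma 3, every problem (3.1) is an instance of $\Gamma$ up to scaling, and its basic relaxation is (2.2). No value is removed, since all constant assignments are feasible. As $\rho>1$, the two cited results show that the problem of $\Gamma$ is NP-hard.

An instance of $\Gamma$ becomes a graph instance $G$ if we place each unary cost on a separate copy of its variable, joined to that variable by arcs in both directions. The value $\mathrm{OPT}(G)$ is an integer bounded by a polynomial in the size of the instance. Choose a polynomially bounded $T>nm\,\mathrm{OPT}(G)$, where $n$ is the number of nodes. Lemma 2 gives $\mathrm{OPT}(G)=\lceil\mathrm{OPT}(G_T)/T\rceil$, which completes the reduction. □

## 7. The range of the gap.

In this section we prove Theorem 3. We begin with the orders that have no gap.

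LEMMA 9. *If $V$ is an interval order, then $\rho(V,c)=1$.*

*Proof.* Take intervals $[l_\alpha,r_\alpha]$ such that $\alpha\prec\beta$ if and only if $r_\alpha<l_\beta$. For a state $D$, put $t(D)=\max_{\alpha\in D}l_\alpha$ and $\hat D=\{\beta\mid l_\beta\le t(D)\}$. Then $\hat D$ is a state containing $D$. If $\alpha\in\max D$, then $r_\alpha\ge t(D)$, so $\alpha\in\max\hat D$. Thus $D\mapsto\hat D$ is isotone and increases no cost, and its image is a chain.

Hence (2.2) has an optimal solution supported on this chain. Let $F(x)$ be the $\theta$-quantile of $p_x$, with the same uniform $\theta$ for all $x$. Then $F$ is isotone and has expected cost LP. □

The next three lemmas concern the misclassification penalty.

LEMMA 10. *If $V'$ is an induced suborder of $V$, then $\rho_0(V')\le\rho_0(V)$.*

*Proof.* Take an instance over $V'$ and regard it also as an instance over $V$. Map each state of $V'$ to the least state of $V$ containing it. This map is isotone and keeps maximal elements maximal, so $\mathrm{LP}_V\le\mathrm{LP}_{V'}$.

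If $f$ is $V$-monotone, then by Lemma 1 its restriction to $f^{-1}(V')$ extends to a $V'$-monotone function. At the other points, $f$ misclassifies every observation. Hence $\mathrm{OPT}_{V'}\le\mathrm{OPT}_V$. □

LEMMA 11. $\rho_0(\mathbf2+\mathbf2)=7/6$.

*Proof.* In Table 1, a $V$-monotone function makes at least one error at each $z_{ij}$, at least one on $\{x_1,y_1\}$, and at least one on $\{x_2,y_2\}$. If it makes only six errors, then it is correct at $x_1$ or at $y_1$, which forbids $a_0$ or $a_1$, respectively, at all four middle points. Likewise, $b_0$ or $b_1$ is forbidden there. Some $z_{ij}$ then has two errors, a contradiction. Thus $\mathrm{OPT}=7$, whereas $\mathrm{LP}\le6$.

For the upper bound, note that $g_\mu=\int_0^\infty g_{A(t)}\,dt$, where $A(t)$ is the indicator vector of $\{\alpha\mid\mu(\alpha)>t\}$. The function $g_A$ is constant if $A$ is empty or contains a comparable pair. If $A$ is a singleton, $g_A$ is the indicator that one digit of the state has a specified value. If $A$ is an incomparable pair, $g_A$ is 1 plus the indicator of one state. It therefore suffices to find a random isotone $\Psi:\Delta\to\mathcal L$ with two properties:

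(i) each digit of $\Psi(p)$ takes each value with at most $7/6$ times its probability under $p$;

(ii) $\Pr[\Psi(p)=ij]\le\frac16+\frac76p_{ij}$ for each state $ij$, where $p_{ij}=p(ij)$.

Put $u_1=p_{10}+p_{11}$ and $u_2=p_{01}+p_{11}$, and let $\theta$ be uniform in $(0,1)$. Consider four rules.

- Rule 1 makes the first digit 1 if and only if $\theta<u_1$, and the second digit 1 if and only if $\theta<u_2$.
- Rule 2 does the same with the conditions $\theta<u_1$ and $1-\theta<u_2$.
- Rule 3 outputs 11 if $\theta<p_{11}$, outputs 00 if $\theta\ge1-p_{00}$, and otherwise follows Rule 2.
- Rule 4 is Rule 3 with the roles of the digits exchanged.

Let $\Psi$ use these rules with probabilities $\frac13,\frac13,\frac16,\frac16$. Each rule is isotone, because $p_{11}$, $u_1$, $u_2$, and $1-p_{00}$ are nondecreasing in $p$.

Rules 1 and 2 preserve the distribution of each digit. Rule 3 preserves that of the first digit, since $p_{11}\le u_1\le1-p_{00}$. Its second digit is 1 with probability at most $u_2+p_{11}\le2u_2$, and 0 with probability at most $1-u_2+p_{00}\le2(1-u_2)$. Rule 4 is symmetric. Since $\frac56+\frac26=\frac76$, this proves (i).

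The identities $u_1+u_2=1+p_{11}-p_{00}$ and $u_1-u_2=p_{10}-p_{01}$ give the bounds for Rules 1 and 2 in Table 2. Rule 3 adds at most $p_{ii}$ to the probability of $ii$ under Rule 2. It outputs 10 only if $p_{11}\le\theta<u_1$, and 01 only if $u_1\le\theta<1-p_{00}$. This gives the last column, and averaging the three columns proves (ii). □

TABLE 2. *Upper bounds on the probability of the output $ij$.*

| | Rule 1 | Rule 2 | Rules 3 and 4 |
|---|---|---|---|
| $i=j$ | $(1+p_{ij})/2$ | $p_{ij}$ | $2p_{ij}$ |
| $i\ne j$ | $p_{ij}$ | $(1+p_{ij})/2$ | $p_{ij}$ |

LEMMA 12. *If $n$ is a power of* 2*, then there is an order $V_n$ with $4n$ elements and $\rho_0(V_n)\ge3/2-1/(2n)$.*

*Proof.* Let $H$ be an $n\times n$ Hadamard matrix. The outcomes are $a_i^\sigma$ and $b_j^\tau$, where $i,j\in[n]$ and $\sigma,\tau\in\{-1,1\}$. The only relations are $a_i^\sigma\succ b_j^\tau$ for $\sigma\tau\ne H_{ij}$. Take points $x_i\prec y_j$ for all $i,j\in[n]$. Observe the two outcomes $a_i^{\pm1}$ once each at $x_i$, and the two outcomes $b_j^{\pm1}$ once each at $y_j$.

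Let $p_{x_i}$ be the distribution of the least state containing $a_i^\sigma$, and let $p_{y_j}$ be that of $V_n\setminus U_{b_j^\tau}$, with uniform signs. The coupling $\tau=\sigma H_{ij}$ shows that $p_{x_i}\le p_{y_j}$. Each point costs 1, so $\mathrm{LP}\le2n$.

Let $f$ be $V_n$-monotone. Put $\sigma_i=\sigma$ if $f(x_i)=a_i^\sigma$, and $\sigma_i=0$ if $f(x_i)$ is not observed at $x_i$. Define $\tau_j$ similarly, and let $A$ and $A'$ be the numbers of nonzero $\sigma_i$ and $\tau_j$. Monotonicity forces $\sigma_i\tau_j=H_{ij}$ whenever both are nonzero. Since $H$ has operator norm $\sqrt n$, we get, as in Lindsey's lemma,
$$AA'=\sum_{i,j}\sigma_iH_{ij}\tau_j\le\sqrt{nAA'}.$$
Thus $AA'\le n$. If both numbers are positive, then $A+A'\le AA'+1\le n+1$, and otherwise $A+A'\le n$. Hence $\operatorname{err}(f)=4n-A-A'\ge3n-1$. □

*Proof of Theorem* 3. Lemma 9 covers interval orders. Every other finite order contains an induced $\mathbf2+\mathbf2$ by Fishburn's theorem [6], so Lemmas 10 and 11 give the lower bound $7/6$. Theorem 2 gives the upper bound $3/2$.

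The last assertion is trivial for $k<4$. For $k\ge4$, choose a power $n$ of 2 with $k/8<n\le k/4$. Mapping each outcome to its principal down-set embeds $V_n$ in $\{0,1\}^k$. Lemmas 10 and 12 give $\rho_0(\{0,1\}^k)\ge3/2-4/k$. □

We close by showing that a change of penalty can remove the gap in the running example. Number $a_0,a_1,b_0,b_1$ as $1,2,3,4$, and let $c_{\beta,\alpha}=|\beta-\alpha|$. Each $h=h_\mu$ is then convex, and $g(ij)=\min\{h(1+i),h(3+j)\}$. If $h$ is smallest at 1, then $g(00)=g(01)$ and $g(11)=g(10)$. If it is smallest at 2, then $g(00)\le g(01)$ and $g(11)=g(10)$. The other two cases are symmetric, so
$$g(00)+g(11)\le g(01)+g(10)$$
always holds. Rule 1 moves the mass $\min\{p_{01},p_{10}\}$ from each of 01 and 10 to 00 and 11, and hence it does not increase the cost. For this penalty, therefore, $\rho=1$, and the best monotone prediction can be found in polynomial time. For the number of errors over the same outcomes, the problem is NP-hard, and under the Unique Games Conjecture its approximation threshold is exactly $7/6$.
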